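# Certificate-Based Coordinate Selection

Claude

*Autonomous unpublished manuscript*

## A Proof without Nets or Eigenfunction Expansions

**Abstract**

Xon (2026) bounds the excess decoder risk of state coordinates chosen by minimizing an estimated Poincaré certificate. I give a simpler proof of that bound. It assumes i.i.d. states, bounded scores that are Lipschitz in a bounded finite-dimensional parameter, a conditional Poincaré inequality, and a risk-optimal record whose residual satisfies a generator-domain and integrability condition. One application of Hoeffding's inequality, at a randomly drawn parameter, replaces the net, the covering-number estimate, and the union bound. One nonnegative quadratic form replaces the eigenfunction expansion and also gives the equality cases of the certificate bound. The proof yields a slightly smaller sampling term and needs no compact resolvent once the Poincaré inequality is given.

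JEL Codes: C14, C52, C61

Keywords: counterfactual sufficiency, decoder risk, Poincaré inequality, oracle inequality

## 1. Introduction

An analyst who adds coordinates to a state record wants them to predict the policy responses of interest. The prediction risk of a candidate record is hard to compute, but response derivatives bound it from above. A natural rule estimates this upper bound, called the certificate, and selects the candidate that makes it smallest.

The main result of Xon (2026, Theorem 5) evaluates that rule for i.i.d. states and a bounded Lipschitz parametric class of scores. With high probability, excess risk is at most the certificate's slack at a risk-optimal record plus score-estimation, sampling, and optimization errors. The slack is controlled by Xon's Theorem 4, under a conditional spectral gap and a generator-domain condition. I prove both theorems in full, as Theorems 2 and 3 below, without using any result of that paper.

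The sampling argument rests on one observation. If some parameter has a large sampling error, so does every point of a small ball around it. A point drawn independently of the data lands in that ball with a known probability $1/N$. Hoeffding's inequality says that the drawn point has a large error with probability at most $\alpha/N$. A bad parameter therefore exists with probability at most $\alpha$.

The certificate argument uses only the sign of the Poincaré deficit. The gap between certificate and risk is the average of this nonnegative quadratic form. Cauchy–Schwarz bounds the gap, and a first-order condition determines when it vanishes. Table 1 compares the ingredients.

TABLE 1. Ingredients of the two proofs

| Step | Xon (2026) | This paper |
|---|---|---|
| Certificate gap | Eigenbasis on each fiber and three spectral series | One quadratic form |
| Class complexity | Net, covering-number estimate, and union bound | One-line Lipschitz extension and one uniform draw |
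| Concentration | Two-sided bound at every net point | One-sided bound at the drawn point |
| Zero Lipschitz constant | Separate case | Same argument |

Xon's remaining main theorem, numbered 3 there, expands local risk under an isotropic perturbation with a conditional-mean restriction and a quadratic remainder. Theorem 1 proves it by a triangle inequality and a trace identity. It is independent of the selection result.

*Related literature.* The statements and the framework are Xon's, and the only earlier proof I know is the one in that paper. Conditional Poincaré bounds for dimension reduction appear in Zahm et al. (2020) and Bigoni et al. (2022). Nouy and Pasco (2025) study convex surrogates for such bounds. Bakry, Gentil, and Ledoux (2014) develop the calculus of Dirichlet forms and generators.

The devices used here are classical. Controlling a random supremum through the measure of the set where the function stays large is the method of Salem and Zygmund (1954); see Kahane (1985, Chapter 6). Comparing a data-dependent choice with an independent draw also underlies PAC-Bayes bounds (Alquier 2024) and max-information bounds (Dwork et al. 2015). The extension formula is McShane's (1934). The trace identity in Section 3 appears in Reiß and Wahl (2020) and implies the curvature lemma of Vu and Lei (2013, Lemma 4.2). My contribution is to combine these devices into a more economical proof.

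Section 2 fixes notation, Section 3 treats local risk, and Section 4 proves the main result.

## 2. Records, fibers, and certificates

### 2.1. Decoder risk

Let $S\sim\mu$ be a state on a Riemannian manifold, and let $F\in L^2(\mu;\mathbb R^m)$ be the weighted vector of policy responses. A supplied map $q$ and an augmentation $b$ form a record $z_b=(q,b)$ of constant rank. Its decoder risk is

$$\mathfrak R(b)=\inf_h\mathbb E\|F(S)-h(z_b(S))\|^2=\mathbb E\|F-\mathbb E[F\mid z_b]\|^2 .$$

Let $Y_b$ consist of $z_b(S)$ and a measurable label for the connected component of the level set containing $S$. I call the component indexed by $Y_b=y$ a *fiber* and write $\mu_y$ for its conditional law. Put

$$r_b=F-\mathbb E[F\mid Y_b],\qquad \Gamma(b)=\mathbb E\big\|\mathbb E[F\mid Y_b]-\mathbb E[F\mid z_b]\big\|^2 .$$

Since $r_b$ is orthogonal to every square-integrable function of $Y_b$,

$$\mathfrak R(b)=\mathbb E\|r_b\|^2+\Gamma(b). \tag{1}$$

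### 2.2. Fiber generators

Write $\langle\cdot,\cdot\rangle_y$ for the inner product of $L^2(\mu_y;\mathbb R^m)$ and $\operatorname{Var}_y$ for the variance summed over coordinates. The Dirichlet form $\mathcal E_y(f,u)=\int\langle\nabla f,\nabla u\rangle\,d\mu_y$ uses gradients along the fiber. Its domain $H^1_y$ is dense in $L^2(\mu_y;\mathbb R^m)$. Its weighted Neumann generator $\mathcal L_y$ is the nonnegative self-adjoint operator satisfying

$$\mathcal E_y(f,u)=\langle\mathcal L_yf,u\rangle_y\qquad(f\in\operatorname{dom}\mathcal L_y,\ u\in H^1_y). \tag{2}$$

As in Xon (2026), fiberwise quantities are taken to be measurable in $y$.

ASSUMPTION 1 (Conditional Poincaré inequality). *For almost every $y$, the target $F$ belongs to $H^1_y$, and a given number $\nu(y)>0$ satisfies*

$$\nu(y)\operatorname{Var}_y(f)\le\mathcal E_y(f,f)\qquad(f\in H^1_y). \tag{3}$$

Xon assumes that $\mathcal L_y$ has compact resolvent and that its kernel consists of constants, and takes $\nu(y)$ to be the first nonzero eigenvalue. Inequality (3) is then Rayleigh's principle, which needs no eigenbasis.[1] The results below therefore cover that setting. They also allow fibers without compact resolvent.[2]

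Let $\Pi_b$ project onto $\ker Dz_b$, the tangent space of the fiber. The certificate, written $\mathfrak C^\sharp$ by Xon, is

$$\mathfrak C(b)=\mathbb E\big[\nu(Y_b)^{-1}\|DF(S)\Pi_b(S)\|_{\mathrm{HS}}^2\big]+\Gamma(b). \tag{4}$$

Define the slack operator and its diagnostic by

$$\mathcal A_b=\nu(y)^{-1}\mathcal L_y-I\ \text{ on fiber }y,\qquad \mathfrak D(b)=\mathbb E\|\mathcal A_br_b\|^2 .$$

Call $b$ *regular* if $r_b\in\operatorname{dom}\mathcal L_y$ for almost every $y$ and $\mathfrak D(b)<\infty$. The domain and integrability hypotheses of Xon's Theorem 4 imply regularity.

> [1] On centered functions, $G=(I+\mathcal L_y)^{-1}$ is compact and positive. Its norm is therefore an eigenvalue and is at most $1/(1+\nu)$. For centered $f\in H^1_y$, Cauchy–Schwarz for the form $\mathcal E^+=\langle\cdot,\cdot\rangle_y+\mathcal E_y$ gives $\|f\|_y^4=\mathcal E^+(Gf,f)^2\le\langle f,Gf\rangle_y\,\mathcal E^+(f,f)\le\|f\|_y^2\,\mathcal E^+(f,f)/(1+\nu)$. This is (3).
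>
> [2] The exponential law on the half-line satisfies (3) with $\nu=1/4$ (Bakry, Gentil, and Ledoux 2014, Section 4.4). For a smooth bump $\varphi$ supported in $(0,1)$, the functions $f_j(x)=e^{x/2}\varphi(x-j)$, $j\ge0$, are orthogonal, and neither $\|f_j\|$ nor $\|\mathcal Lf_j\|$ depends on $j$. The resolvent is therefore not compact.

## 3. Local decoder risk

Near a state $s$, use coordinates $v\in\mathbb R^k$ for the directions that $q$ omits. Suppose the weighted target increment satisfies

$$F_s(v)=F_s(0)+Jv+\omega(v),\qquad\sup_{\|v\|\le\rho}\|\omega(v)\|\le K\rho^2/2. \tag{5}$$

Let $H=J'J$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_k$ and orthonormal eigenvectors $e_j$. Let $P_d$ project onto the first $d$ of them, and put $T(P)=\operatorname{tr}\{(I-P)H\}$. Let $U$ be a centered random vector in the unit ball such that, for some $c>0$,

$$\mathbb EUU'=cI,\qquad\mathbb E[(I-P)U\mid PU]=0 \tag{6}$$

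for every $P$ in a class $\mathcal P$ of rank-$d$ orthogonal projectors. Define

$$\mathfrak R_\rho(P)=\inf_h\mathbb E\|F_s(\rho U)-h(PU)\|^2,\qquad\beta_\rho=K\rho^3\sqrt{c\operatorname{tr}H}+K^2\rho^4/4 .$$

THEOREM 1 (Local risk; Xon's Theorem 3). *Under (5) and (6), every $P\in\mathcal P$ satisfies*

$$|\mathfrak R_\rho(P)-c\rho^2T(P)|\le K\rho^3\sqrt{cT(P)}+K^2\rho^4/4\le\beta_\rho. \tag{7}$$

*If $P_d\in\mathcal P$, then $\inf_{\mathcal P}\mathfrak R_\rho$ is within $\beta_\rho=O(\rho^3)$ of $c\rho^2\sum_{j>d}\lambda_j$. If also $\gamma=\lambda_d-\lambda_{d+1}>0$, any minimizer $P$ satisfies $\|P-P_d\|_{\mathrm F}^2\le4\beta_\rho/(c\rho^2\gamma)=O(\rho/\gamma)$. The orders refer to $\rho\downarrow0$ with $K$ fixed.*

PROOF. The map $W\mapsto\|W-\mathbb E[W\mid PU]\|_{L^2}$ is a seminorm bounded by the $L^2$ norm. Its value at $F_s(\rho U)$ is $\sqrt{\mathfrak R_\rho(P)}$. By (6), its value at the affine part is $\|\rho J(I-P)U\|_{L^2}=\rho\sqrt{cT(P)}$. The triangle inequality gives

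$$\Big|\sqrt{\mathfrak R_\rho(P)}-\rho\sqrt{cT(P)}\Big|\le K\rho^2/2 .$$

Now (7) follows from $|x^2-y^2|\le|x-y|(2y+|x-y|)$ for $x,y\ge0$, and from $T(P)\le\operatorname{tr}H$.

For $d=0$ or $d=k$ there is only one projector. Otherwise put $\bar\lambda=(\lambda_d+\lambda_{d+1})/2$. The number $e_j'(P_d-P)e_j$ equals $\|(P-P_d)e_j\|^2$ for $j\le d$ and its negative for $j>d$. Since $\operatorname{tr}(P_d-P)=0$,

$$T(P)-T(P_d)=\operatorname{tr}\{(P_d-P)(H-\bar\lambda I)\}=\sum_j|\lambda_j-\bar\lambda|\,\|(P-P_d)e_j\|^2\ge\frac{\lambda_d-\lambda_{d+1}}2\|P-P_d\|_{\mathrm F}^2 .$$

Thus $\min T=T(P_d)=\sum_{j>d}\lambda_j$, and (7) gives the second claim. At a risk minimizer, (7) gives $c\rho^2\{T(P)-T(P_d)\}\le2\beta_\rho$, which proves the third. □

## 4. Certificate slack and coordinate selection

### 4.1. The gap between certificate and risk

THEOREM 2 (Certificate gap; Xon's Theorem 4). *Under Assumption 1, $\mathfrak R(b)\le\mathfrak C(b)$. If $b$ is also regular, then*

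$$0\le\mathfrak C(b)-\mathfrak R(b)=\mathbb E\langle r_b,\mathcal A_br_b\rangle\le\sqrt{\{\mathfrak R(b)-\Gamma(b)\}\mathfrak D(b)}\le\sqrt{\mathfrak R(b)\mathfrak D(b)}, \tag{8}$$

*and the following equality conditions hold.*

*(i) The gap is zero if and only if $\mathcal L_yr_b=\nu(y)r_b$ on almost every fiber.*

*(ii) If $\mathfrak R(b)>\Gamma(b)$, the first upper bound is attained if and only if $\mathcal A_br_b=\kappa r_b$ almost surely for one constant $\kappa\ge0$.*

PROOF. The Poincaré deficit $Q_y(f)=\nu(y)^{-1}\mathcal E_y(f,f)-\operatorname{Var}_y(f)$ is nonnegative by (3). On each fiber, $r_b$ is centered and differs from $F$ by a constant. Conditioning on $Y_b$ and subtracting (1) from (4) therefore gives

$$\mathfrak C(b)-\mathfrak R(b)=\mathbb E\,Q_{Y_b}(r_b)\ge0 .$$

For regular $b$, (2) gives $Q_y(r_b)=\langle r_b,\mathcal A_br_b\rangle_y$. Cauchy–Schwarz in $L^2(\mu)$, together with (1), proves (8). Its equality case is (ii).

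For (i), $\mathcal A_br_b=0$ makes the gap zero. Conversely, a zero gap forces $Q_y(r_b)=0$ for almost every $y$. For $u\in H^1_y$ and every real $t$,

$$0\le Q_y(r_b+tu)=2t\langle\mathcal A_br_b,u\rangle_y+t^2Q_y(u).$$

The coefficient of $t$ must vanish. Since $H^1_y$ is dense, $\mathcal A_br_b=0$. □

In Xon's setting, (i) says that every nonzero fiber residual lies in the first nonconstant eigenspace. Condition (ii) reads $\mathcal L_yr_b=(1+\kappa)\nu(y)r_b$, so residuals with a common normalized frequency attain the bound.

### 4.2. Selection from estimated scores

Let the admissible class be $\{b_\eta:\eta\in\Xi\}$, where $\Xi$ is a nonempty subset of a Euclidean ball in $\mathbb R^p$ with center $\eta_c$ and radius $D_\Xi$. Put $\mathfrak R^\star=\inf_\eta\mathfrak R(b_\eta)$. Let $\psi_\eta$ be the observation-level score in (4), including the between-component term, so that $\mathbb E\psi_\eta(S)=\mathfrak C(b_\eta)$.

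ASSUMPTION 2 (Scores and sample). *The class and its scores are fixed before an i.i.d. sample $S_1,\dots,S_n$ is drawn from $\mu$. For constants $M>0$ and $L\ge0$, almost surely,*

$$0\le\psi_\eta\le M,\qquad|\psi_\eta-\psi_{\eta'}|\le L\|\eta-\eta'\|\qquad\text{for all }\eta,\eta'\in\Xi. \tag{9}$$

This is Xon's condition (50). As in the original proof, one null set serves all parameters, and I discard it. Given any estimated scores $\widehat\psi_{\eta,i}$, put

$$\widehat{\mathfrak C}_n(\eta)=\frac1n\sum_{i=1}^n\widehat\psi_{\eta,i},\qquad\rho_n=\sup_{\eta\in\Xi}\Big|\frac1n\sum_{i=1}^n\{\widehat\psi_{\eta,i}-\psi_\eta(S_i)\}\Big| .$$

For $\alpha\in(0,1)$, define

$$\bar a_n(\alpha)=\frac M{\sqrt n}+M\sqrt{\frac{p\log(1+LD_\Xi\sqrt n/M)+\log(1/\alpha)}{2n}} .$$

Xon's $a_n(\alpha)$ is the same expression with $4LD_\Xi$ in place of $LD_\Xi$ and $2/\alpha$ in place of $1/\alpha$. Hence $\bar a_n(\alpha)<a_n(\alpha)$.

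The proof uses Hoeffding's inequality (1963, Theorem 2) in the following form. For i.i.d. variables $W_i\in[-M,M]$ and $t>0$,

$$\Pr\Big\{\mathbb EW_1-\frac1n\sum_{i=1}^nW_i>t\Big\}\le e^{-nt^2/(2M^2)}. \tag{10}$$

THEOREM 3 (Oracle inequality; Xon's Theorem 5). *Let every $b_\eta$ satisfy Assumption 1, and let Assumption 2 hold. Fix a nonrandom $\eta^\star\in\Xi$, write $b^\star=b_{\eta^\star}$, and let $\varepsilon_n\ge0$. With probability at least $1-\alpha$, every $\widehat\eta\in\Xi$ with $\widehat{\mathfrak C}_n(\widehat\eta)\le\inf_\Xi\widehat{\mathfrak C}_n+\varepsilon_n$ satisfies*

$$\mathfrak R(b_{\widehat\eta})\le\mathfrak C(b^\star)+2\rho_n+2\bar a_n(\alpha)+\varepsilon_n. \tag{11}$$

*If $b^\star$ is regular and attains $\mathfrak R^\star$, then on the same event*

$$0\le\mathfrak R(b_{\widehat\eta})-\mathfrak R^\star\le\sqrt{\{\mathfrak R^\star-\Gamma(b^\star)\}\mathfrak D(b^\star)}+2\rho_n+2\bar a_n(\alpha)+\varepsilon_n. \tag{12}$$

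*The square root is at most $\delta\mathfrak R^\star$ when $\mathfrak D(b^\star)\le\delta^2\{\mathfrak R^\star-\Gamma(b^\star)\}$ with $\delta\ge0$. It is also at most $\sqrt{M\overline{\mathfrak D}}$ for any $\overline{\mathfrak D}\ge\mathfrak D(b^\star)$, such as the supremum of $\mathfrak D$ over the class.*

PROOF. Extend the scores to every $x\in\mathbb R^p$ by

$$g_x=\min\Big\{M,\ \inf_{\eta\in\Xi}\big(\psi_\eta+\|x-L\eta\|\big)\Big\}\in[0,M].$$

By (9) and the triangle inequality, $|g_x-\psi_\eta|\le\|x-L\eta\|$ for all $\eta\in\Xi$. In particular, $g_{L\eta}=\psi_\eta$. With $\widehat\mu$ the empirical law of the sample, put

$$Z(x)=\int(g_x-\psi_{\eta^\star})\,d(\mu-\widehat\mu),\qquad\text{so that}\qquad Z(x)\ge Z(L\eta)-2\|x-L\eta\|. \tag{13}$$

Set $w=M/\sqrt n$, $N=(1+LD_\Xi/w)^p$, and $t=M\sqrt{2\log(N/\alpha)/n}$. Then $t+2w=2\bar a_n(\alpha)$. Let $B$ be the event that $Z(L\eta)>t+2w$ for some $\eta\in\Xi$.[3]

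Draw $X$, independently of the sample, uniformly from the ball with center $L\eta_c$ and radius $LD_\Xi+w$. For a sample in $B$, (13) gives $Z>t$ throughout a ball of radius $w$ around some $L\eta$. That ball lies inside the larger one, so $X$ falls in it with probability $1/N$. For each fixed $x$, (10) gives $\Pr\{Z(x)>t\}\le\alpha/N$. Conditioning first on the sample and then on $X$ yields

$$\frac{\Pr(B)}N\le\Pr\{Z(X)>t\}\le\frac\alpha N .$$

Thus $\Pr(B)\le\alpha$.

Approximate minimization and the definition of $\rho_n$ give $\int(\psi_{\widehat\eta}-\psi_{\eta^\star})\,d\widehat\mu\le2\rho_n+\varepsilon_n$. Outside $B$, Theorem 2 then gives

$$\mathfrak R(b_{\widehat\eta})\le\mathfrak C(b_{\widehat\eta})=\mathfrak C(b^\star)+\int(\psi_{\widehat\eta}-\psi_{\eta^\star})\,d\widehat\mu+Z(L\widehat\eta)\le\mathfrak C(b^\star)+2\rho_n+\varepsilon_n+2\bar a_n(\alpha).$$

This is (11). Applying (8) to $b^\star$ gives the upper bound in (12), and the lower bound holds by the definition of $\mathfrak R^\star$. The last two claims follow from $0\le\mathfrak R^\star-\Gamma(b^\star)\le\mathfrak R^\star\le\mathfrak C(b^\star)\le M$. □

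> [3] By (9), the infimum defining $g_x$ and the quantifier defining $B$ can both be restricted to a countable dense subset of $\Xi$. Hence $g_x(s)$ is jointly measurable in $(x,s)$, and $B$ is measurable.

The draw $X$ appears only in the proof and leaves the selection rule unchanged. The event $B$ involves only the ideal scores, so the first stage may depend on the sample in any way. Its entire effect is recorded by $\rho_n$. The generator-domain condition is needed only at $b^\star$, and (11) requires neither that condition nor the existence of a risk minimizer.

## 5. Conclusion

Under the stated score, sampling, and fiber conditions, the selection bound follows from two comparisons. The Poincaré deficit compares a certificate with its risk. One independent draw compares the selected parameter with a parameter chosen without the data. The order of the bound is the same as in Xon (2026), and a rate for $\rho_n$ still requires separate first-stage conditions.
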